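# On the Cost of Nested Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic program performs nested inference when it samples from the posterior of another program. We determine how many simulations this requires when the importance weights are only assumed to have finite variance. If the nesting depth is $d\ge1$ and the normalised weights have second moments at most $K$, the optimal cost of accuracy $\varepsilon$ lies between $(cK/\varepsilon)^{2^d}$ and $(CK/\varepsilon)^{2^d}$, with absolute constants $c$ and $C$. The first level of nesting therefore preserves the Monte Carlo rate, and every further level squares the cost, whatever algorithm is used. We also find the exact condition on sample sizes under which ordinary nested Monte Carlo is consistent for all such programs. Finally, we show that a general-purpose unbiased estimator with finite variance and finite expected cost exists at depth one and at no greater depth.

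## 1 Introduction

Importance sampling has a simple basic guarantee. If the normalised weight has second moment at most $K$, then $O(K/\varepsilon^2)$ samples estimate a bounded posterior expectation to accuracy $\varepsilon$ [7, 8]. Probabilistic programming systems also let one query sample from the posterior of another. This expresses models of agents who reason about other agents [4], doubly intractable posteriors [5] and cut models [6]. We ask what the basic guarantee becomes for these nested programs.

Rainforth, Cornish, Yang and Wood [1] raised three concerns about nested Monte Carlo (NMC). Its convergence may depend on how samples are allocated between levels, its rate may deteriorate quickly with depth, and its bias may be unavoidable. Their impossibility theorem for unbiased estimation assumes a sign condition, and they left a general proof open. Later work established NMC rates at every depth [2] and applied them to nested queries [3].

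Multilevel methods have since suggested that these problems belong to NMC and can be avoided by other algorithms. Building on [9], Syed and Wang [10] gave an unbiased estimator with cost $O(\varepsilon^{-2})$ at every fixed depth. They assume $2^{d+1}$ finite moments, and bounded second derivatives for the functions linking successive levels. For Lipschitz links and two moments they obtain cost $O(\varepsilon^{-2-\delta})$; see also [11, 12]. The lower bounds we know of concern one level of nesting with a nonsmooth outer functional [13, 14].

These results do not cover nested queries in general. There the link is division by a normalising constant, which depends on the query's input and may be arbitrarily small. We show that this changes the answer. For programs with finite-variance weights, we resolve all three concerns.

- **Rate.** The optimal cost at depth $d\ge1$ is of order $\varepsilon^{-2^d}$. If the normalising constants were supplied, the same programs would need only $O(\varepsilon^{-2})$ paths at every depth.
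- **Allocation.** NMC with sample sizes $N_0,\dots,N_d$ is consistent for all such programs if and only if $N_0\cdots N_{j-1}=O(N_j)$ for each $j\ge1$.
- **Bias.** General-purpose unbiased estimation with finite variance and finite expected cost is possible at depth one and impossible beyond it.

Our algorithms use exponential races, which underlie A\* sampling [15], the Poisson functional representation [16] and some estimators of partition functions [17]. We also borrow from A\* search the idea of refining only the current leader. Earlier unbiased estimators of reciprocals use randomly truncated series [18, 19]. Ours is closer in spirit to the debiasing of importance sampling by coupled independence samplers [20].

## 2 Problem Formulation

Let $y_1,\dots,y_{d+1}$ be random elements of standard Borel spaces. We call their joint law the *prior*. The history $u_j=(y_1,\dots,y_j)$ is a *node* at depth $j$, the empty history $u_0$ is the root, and $u_{d+1}$ is a *path*.

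A program of depth $d$ consists of a prior, weights $w_0,\dots,w_d\ge0$ and a test function $g$ with values in $[0,1]$. The weights and $g$ are functions of the path. Query $j$ takes $u_j$ as input and samples $y_{j+1}$. If $j<d$, it obtains the rest of the path from the posterior of query $j+1$. It then weights the result by $w_j$. Formally, set $\rho_{d+1}=1$ and define

$$
Z_j(u_j)=\mathbb E[w_j\rho_{j+1}\mid u_j],\qquad
\rho_j=\frac{w_j\rho_{j+1}}{Z_j(u_j)},\qquad
I=\mathbb E[\rho_0\,g]. \tag{1}
$$

We assume $0<Z_j<\infty$ almost surely. Then $\rho_j$ is the density of the posterior of query $j$ with respect to the prior given $u_j$. Our target is $I$. For $d=1$ this is the nested inference problem of [3], with proposal corrections absorbed into the weights.

Let $\mathcal P_d(K)$ be the class of programs satisfying

$$
\mathbb E[\rho_j^2]\le K,\qquad j=0,\dots,d. \tag{2}
$$

A program has *finite variance* if (2) holds for some $K$. As in [1, 10], moments are taken under the joint law, so they are averaged over the input of each query. If the $Z_j$ were known, averaging $\rho_0g$ over $\lceil 3K/\varepsilon^2\rceil$ paths would give accuracy $\varepsilon$ with probability at least $2/3$.

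A *draw* samples $y_{j+1}$ from the prior given a node $u_j$. An algorithm may be randomised, may revisit nodes, and may choose its draws adaptively. Let $T_d(\varepsilon,K)$ be the least $T$ for which some algorithm using at most $T$ draws satisfies
$$\mathbb P(|\hat I-I|\le\varepsilon)\ge 2/3$$
throughout $\mathcal P_d(K)$. Our algorithms evaluate the weights and $g$ only on paths they have drawn. Our lower bounds hold even if these functions are known completely and draws may start from any node.

Section 3 constructs the estimator on which our upper bounds rest. Section 4 gives the optimal rate and the allocation condition, and Section 5 treats bias. Section 6 describes the hard model. All proofs are in the appendices.

## 3 Removing the Innermost Normaliser

Suppose we can sample a variable $w\ge0$ with unknown mean $\mu>0$, and we want to estimate $a/\mu$ for a given $a>0$. Let $t_1<t_2<\cdots$ be the arrivals of a rate-one Poisson process, and attach an independent copy $w^{(i)}$ of $w$ to each. The associated *race* is

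$$
G_t=\min\{t_i/w^{(i)}:t_i\le t\},
$$

with $\min\emptyset=\infty$ and $t/0=\infty$. Its limit $G_\infty$ has mean $1/\mu$, but we cannot tell when the limit has been reached. We therefore stop the race and estimate its remaining decrease. Put

$$
\tau=\inf\{t\ge1:aG_t\le\sqrt t\},\qquad m=\lceil\tau\rceil,\qquad
J(v)=\int_\tau^\infty(G_t-t/v)_+\,dt .
$$

With further independent copies $v_1,\dots,v_m$ of $w$, return

$$
R(a)=a\Big(G_\tau-\frac1m\sum_{k=1}^mJ(v_k)\Big). \tag{3}
$$

Set $R(0)=0$. Once the integrand of $J(v)$ reaches zero it stays there, so only a finite part of the race is needed.

**Lemma 1.** *Suppose $\chi=\mathbb E[w^2]/\mu^2<\infty$. Then $\mathbb ER(a)=a/\mu$. Both $\mathbb E[R(a)^2]$ and the expected number of copies of $w$ used are at most $24(a^2/\mu^2+\chi)$.*

*Remark 1.* The estimator needs no information about $\mu$ or $\chi$. The additive form of the bound is essential. In our application $a/\mu$ is an outer importance weight and $\chi$ is the conditional second moment of an inner weight. Condition (2) makes $a^2/\mu^2+\chi$ integrable, but it does not control the product of these two terms.

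## 4 Convergence of Nested Inference

Our main result determines the optimal cost jointly in the accuracy, the variance bound and the depth.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge1$, $K\ge8$ and $0<\varepsilon\le1/16$,*

$$
\Big(\frac{K}{128\,\varepsilon}\Big)^{2^d}\le T_d(\varepsilon,K)\le\Big(\frac{CK}{\varepsilon}\Big)^{2^d}.
$$

*Remark 2.* For large budgets $T$, the best attainable error is therefore of order $KT^{-1/2^d}$. At fixed $\varepsilon<1/16$ the cost is doubly exponential in the depth. The NMC bound for Lipschitz links, conjectured in [1] and proved in [2], gives cost $\varepsilon^{-2(d+1)}$. From depth four onwards, no algorithm attains even that rate on $\mathcal P_d(K)$.

The slow rate also occurs on a fixed program, and no fixed number of moments prevents the exponent from growing geometrically.

**Proposition 1.** *Let $d\ge1$.*

*(a) For every sequence of estimators $\hat I_T$ using at most $T$ draws, and every positive sequence $\eta_T\to0$, some program in $\mathcal P_d(4)$ satisfies*
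$$\limsup_{T\to\infty}\ \mathbb P\big(|\hat I_T-I|\ge\eta_TT^{-1/2^d}\big)\ge3/8 .$$

*(b) Let $p>1$, $q=p/(p-1)$ and $\varepsilon\le1/16$. If (2) is replaced by $\mathbb E[\rho_j^p]\le4^p$, then at least $\frac13(16\varepsilon)^{-(q-1)q^d}$ draws are needed.*

We next consider ordinary NMC. Grow a tree in which every node at depth $j$ has $N_j$ independent children. Apply (1) with each expectation replaced by the average over the leaves below the relevant node, taking $0/0=0$. For $d=1$ this is the nested importance sampler of [3]. A *schedule* is a sequence of allocations $(N_0,\dots,N_d)$ along which every $N_j\to\infty$.

**Theorem 2.** *Along a given schedule, NMC converges in probability to $I$ for every finite-variance program of depth $d$ if and only if*

$$
N_0N_1\cdots N_{j-1}=O(N_j),\qquad j=1,\dots,d. \tag{4}
$$

*If (4) fails, NMC is inconsistent for some program in $\mathcal P_d(2)$.*

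*Remark 3.* At depth one, the choice $N_0\propto N_1$ of [1] is exactly on the boundary of (4). The choice $N_0\propto N_1^2$, recommended in [2, 3] on the basis of a smooth expansion of the bias, can be inconsistent under finite variance alone. So can equal allocation at depth two.

Condition (4) also forces the number of leaves to be at least of order $N_0^{2^d}$. The error is of order $N_0^{-1/2}$ even when all weights equal one and $g=y_1$ is a fair bit. Every schedule that is consistent on the whole class therefore has cost at least of order $\varepsilon^{-2^{d+1}}$, the square of the optimum.

## 5 When Bias Is Unavoidable

Call an algorithm a *general-purpose unbiased estimator at depth $d$* if, on every finite-variance program of that depth, its output has mean $I$ and finite variance, and its number of draws has finite mean. The algorithm is not told $K$, and its variance and cost need not be bounded uniformly.

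**Theorem 3.** *A general-purpose unbiased estimator exists at depth one. None exists at any depth $d\ge2$.*

*Remark 4.* The negative statement places no sign condition or structural restriction on the estimator. It confirms the warning in [1] about general-purpose unbiased inference, in the form defined above, from depth two onwards. The positive statement shows that the warning does not apply to singly nested queries with finite variance.

## 6 An Exactly Solvable Model

All our rate lower bounds use the following model. Each $y_j$ is a bit, and $s_j$ denotes the node consisting of $j$ ones. From $s_j$, the next bit is one with probability $\theta_j\le1/2$. After a zero, all later bits are zero. The possible paths are $L_0,\dots,L_{d+1}$, where $L_i$ has exactly $i$ ones.

Choose $\lambda_0\in(0,1]$, put $\lambda_j=2^{j+2}$ for $j\ge1$, and set

$$
w_j(L_i)=\begin{cases}1,& i\le j,\\ \lambda_j(1-\theta_j)/\theta_j,& i=j+1,\\ 0,& i>j+1,\end{cases}
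\qquad g=\mathbf 1\{y_1\neq0\}. \tag{5}
$$

We call this *version 1*. *Version 0* has the same weights and the same prior, except that the bit drawn from $s_d$ is always zero.

The posterior of query $j$ at $s_j$ is supported on $L_j$ and $L_{j+1}$. Let $x_j$ be the mass it gives to $L_j$. Then $x_d=1$ in version 0 and $x_d=1/(1+\lambda_d)$ in version 1. For $j<d$, equation (1) gives

$$
x_j=\frac1{1+\lambda_jx_{j+1}},\qquad I=\frac{\lambda_0x_1}{1+\lambda_0x_1}. \tag{6}
$$

The probabilities $\theta_j$ do not appear in (6). The outer posterior is supported on $L_0$ and $L_1$, yet its value depends, through the normalisers, on whether the far rarer path $L_{d+1}$ is possible. Appendix C shows that (2) allows $\theta_{j+1}=\theta_j^2$ for $j\ge1$. This repeated squaring produces the exponent $2^d$.

For example, take $K=8$ and $\varepsilon=0.01$. With known normalisers, $240{,}000$ paths suffice at every depth. Without them, every algorithm needs more than $10^8$ draws at depth three and more than $10^{17}$ at depth four.

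## 7 Conclusions

Finite variance is enough to make one level of nested inference behave like ordinary Monte Carlo, provided that effort is allocated adaptively. Beyond one level it is not enough for any algorithm, and each further level squares the optimal cost.

The cause is that normalisation lets very rare inputs to an inner query influence the answer. A variance bound holding uniformly over inputs would exclude our hard model, and our lower bounds make no claim about that stronger assumption. Our upper bounds treat one inner call per query. Several dependent calls, and the exact exponent under higher moments, are not settled here.

## References

[1] T. Rainforth, R. Cornish, H. Yang and F. Wood. On the pitfalls of nested Monte Carlo. arXiv:1612.00951, 2016.

[2] T. Rainforth, R. Cornish, H. Yang, A. Warrington and F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.

[3] T. Rainforth. Nesting probabilistic programs. *UAI*, 2018.

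[4] A. Stuhlmüller and N. D. Goodman. Reasoning about reasoning by nested conditioning. *Cognitive Systems Research*, 28, 2014.

[5] I. Murray, Z. Ghahramani and D. J. C. MacKay. MCMC for doubly-intractable distributions. *UAI*, 2006.

[6] M. Plummer. Cuts in Bayesian graphical models. *Statistics and Computing*, 25, 2015.

[7] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32, 2017.

[8] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

[9] J. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[10] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

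[11] Y. Sun, G. Wang and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.

[12] B. Şen, Y. Hu and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.

[13] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.

[14] S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

[15] C. J. Maddison, D. Tarlow and T. Minka. A\* sampling. *NIPS*, 2014.

[16] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64, 2018.

[17] M. Balog, N. Tripuraneni, Z. Ghahramani and A. Weller. Lost relatives of the Gumbel trick. *ICML*, 2017.

[18] A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann and D. Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science*, 30, 2015.

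[19] N. Chopin, F. R. Crucinio and S. S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

[20] G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. Preprint, 2024.

[21] A. Gut. *Stopped Random Walks*, second edition. Springer, 2009.

## A Proof of the Reciprocal Estimate (Lemma 1)

We first record two facts about races.

**Lemma 2.** *(i) For $t,x>0$,*
$$\mathbb P(G_t>x)=e^{-\mathbb E\min(t,xw)},\qquad \mathbb E\min(t,xw)\ge\Big(\frac1{x\mu}+\frac\chi t\Big)^{-1}.$$

*(ii) $G_\infty$ is exponential with rate $\mu$. It is attained at an almost surely unique index, whose mean is at most $1+\chi$.*

*Proof.* Let $\tilde w$ have the size-biased law of $w$, so that $\mathbb E\tilde w=\mu\chi$.

(i) The number of points with $t_i\le\min(t,xw^{(i)})$ is Poisson with mean $\mathbb E\min(t,xw)$. By Jensen's inequality, this mean is at least
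$$\mathbb E\frac{txw}{t+xw}=tx\mu\,\mathbb E\frac1{t+x\tilde w}\ge\frac{tx\mu}{t+x\mu\chi}.$$

(ii) By the mapping theorem, the finite ratios $t_i/w^{(i)}$ form a Poisson process of rate $\mu$ with independent marks distributed as $\tilde w$. The winner's arrival time $t^*$ therefore has mean $\mu^{-1}\mathbb E\tilde w=\chi$. Given the winner, the other points form the original Poisson process restricted to larger ratios. The conditional mean number arriving before $t^*$ is thus at most $t^*$. ∎

**The stopping time.** Write $r=a/\mu>0$. For $t\ge1$, Lemma 2(i) gives
$$\mathbb P(\tau>t)=\mathbb P(G_t>\sqrt t/a)\le e^{-\sqrt t/(2r)}+e^{-t/(2\chi)}.$$
Integrating, and using $\chi\ge1$ and the right-continuity of $G$, we get

$$
\mathbb E\tau\le8r^2+3\chi,\qquad a^2G_\tau^2\le\tau\le m. \tag{7}
$$

**The length of the integrals.** Let $\sigma(v)=\inf\{t:G_t\le t/v\}$, with $\sigma(0)=0$. The integrand of $J(v)$ vanishes after $\sigma(v)$, so $J(v)\le G_\tau\sigma(v)$.

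By Lemma 2(i), for $v>0$ the variable $\sigma(v)$ is exponential with mean
$$M(v)=\frac1{\mathbb E\min(1,w/v)}\le \frac v\mu+\chi .$$
Also $M(v)\le1/\bar F(v)$, where $\bar F(v)=\mathbb P(w\ge v)$. Hence
$$M(v)\le v/\mu+\min\{\chi,1/\bar F(v)\}.$$
The variable $\bar F(v_1)$ stochastically dominates a uniform variable, and $\int_0^1\min(\chi,1/u)^2du\le2\chi$. With $M(0)=0$, it follows that

$$
\mathbb E[\sigma(v_1)^2]=2\,\mathbb E[M(v_1)^2]\le2(2\chi+4\chi)=12\chi. \tag{8}
$$

**The mean.** Let $(\mathcal F_t)$ be the filtration of the race, and let $\mathbb E_v$ average over an independent copy $v$ of $w$. For $t\ge\tau$ put $f_t=\mathbb E_v(G_t-t/v)_+$, and set
$$\bar J=\mathbb E_vJ(v)=\int_\tau^\infty f_t\,dt.$$
A point $(t,w)$ arriving after $\tau$ decreases $G$ by $(G_{t-}-t/w)_+$. The compensation formula for Poisson processes therefore gives, for every finite stopping time $s\ge\tau$,

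$$
\mathbb E\Big[\int_s^\infty f_t\,dt\ \Big|\ \mathcal F_s\Big]=\mathbb E[G_s-G_\infty\mid\mathcal F_s]\le G_\tau . \tag{9}
$$

Taking $s=\tau$ gives $\mathbb ER(a)=a\,\mathbb E[G_\tau-\bar J]=a\,\mathbb EG_\infty=a/\mu$.

**The second moment.** Two applications of (9) give
$$\mathbb E\bar J^2=2\,\mathbb E\int_\tau^\infty f_t\int_t^\infty f_s\,ds\,dt\le2\,\mathbb E[G_\tau\bar J]\le2\,\mathbb EG_\tau^2 .$$
Given the whole race, $R(a)$ has mean $a(G_\tau-\bar J)$. By (7), its conditional variance is at most
$$a^2G_\tau^2\,\mathbb E_v[\sigma(v)^2]/m\le\mathbb E_v[\sigma(v)^2].$$
Since $(G_\tau-\bar J)^2\le G_\tau^2+\bar J^2$, we conclude that
$$\mathbb E[R(a)^2]\le3\,\mathbb E\tau+12\chi\le24r^2+21\chi .$$

**The cost.** The race is needed up to time
$$\bar\sigma=\max\{\tau,\sigma(v_1),\dots,\sigma(v_m)\}\le m+\frac1m\sum_{k=1}^m\sigma(v_k)^2 .$$
This is a stopping time once the independent sequence $(v_k)$ is added to $\mathcal F_0$. The expected number of arrivals up to $\bar\sigma$ is therefore $\mathbb E\bar\sigma$. Including the $v_k$, the expected cost is at most $2\,\mathbb Em+12\chi\le16r^2+20\chi$. ∎

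## B Proof of the Upper Bound (Theorem 1)

In this appendix, $C$ denotes absolute constants that may change between occurrences.

### B.1 The two innermost queries

Fix a node $u$ at depth $d-1$, and take all expectations in this subsection given $u$. Write
$$Z=Z_{d-1}(u),\qquad W=w_{d-1}w_d,\qquad V=\mathbb E[\rho_{d-1}^2+\rho_d^2]\ge2 .$$
Then $W/Z_d=Z\rho_{d-1}$, and $V$ is finite for almost every $u$.

**Lemma 3.** *For each integer $n\ge1$ there is a procedure, depending only on $n$, that uses at most $CnV$ draws in expectation. Outside an event of probability at most $CV/n$, its outputs equal random variables $A_1,A_g$ satisfying*
$$\mathbb E\big(A_h/Z-\mathbb E[\rho_{d-1}h]\big)^2\le36V/n,\qquad h\in\{1,g\}.$$

*Proof.* We use a pilot to find the scale of $Z$, and then apply Lemma 1 at that scale.

*The pilot.* Draw $n$ independent paths from $u$, with values $W_1,\dots,W_n$. Independently take Poisson arrival times $t_1<\dots<t_n$. At the depth-$d$ node of path $i$, set up an independent race whose marks are fresh draws of $w_d$. Let $G_i^{(m)}$ be the minimum over the first $m$ points of that race, and let $G_i$ be its limit.

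Start with $m_i=0$ for each $i$, and give path $i$ the score
$$S_i=\frac{t_i}{W_iG_i^{(m_i)}},$$
with $S_i=\infty$ if $W_i=0$. Repeatedly select the path $i$ with the smallest score, breaking ties by index. If $m_i<ni$, increase $m_i$ by one. Otherwise stop and return $S_i$.

*Analysis of the pilot.* For the analysis only, extend the paths, times and races to all $i\ge1$. Given path $i$, the variable $G_i$ is exponential with rate $Z_d$. The variables $W_iG_i$ are therefore independent and identically distributed, with mean $Z$ and second moment at most $2Z^2V$. By Lemma 2(ii),
$$S^*=\min_{i\ge1}\frac{t_i}{W_iG_i}$$
is exponential with rate $Z$, and its index $i^*$ has mean at most $1+2V$. The winning index $k_i$ of the $i$th inner race has mean at most $1+\mathbb E\rho_d^2\le V$.

Call the pilot *good* if $i^*\le n$ and $k_i\le ni$ for all $i$. It fails to be good with probability at most
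$$\frac{\mathbb Ei^*}n+\sum_{i\ge1}\mathbb P(k_1>ni)\le\frac{\mathbb Ei^*+\mathbb Ek_1}n\le\frac{4V}n .$$

Each score is a lower bound on $t_i/(W_iG_i)$ and equals it once $m_i\ge k_i$. In a good pilot, a path $i\ne i^*$ is therefore never selected again after $m_i$ reaches $k_i$. The pilot then stops at $i^*$ and returns $S^*$. Its number of draws is at most
$$2n+\sum_{i\le n}k_i+ni^*,$$
a random variable with mean at most $5nV$.

*The estimate.* Run three independent pilots and let $c$ be the sum of their outputs. Draw $n$ fresh paths from $u$. On each, compute
$$X=R(cW)/c,$$
applying (3) to fresh draws of $w_d$ at the path's depth-$d$ node. Return the averages of $X$ and of $gX$. Abort, returning the value one for both, if $c\notin(0,\infty)$ or if the whole procedure is about to exceed $n^2$ draws.

Let $c^*$ be the sum of the three variables $S^*$. Then $c^*=\Gamma/Z$, where $\Gamma$ has the Gamma$(3,1)$ law, so $\mathbb E\Gamma^{-2}=1/2$ and $\mathbb E\Gamma^2=12$. Define $A_1,A_g$ by running the last stage with the same fresh randomness, with $c^*$ in place of $c$, and without aborting.

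For this ideal stage, Lemma 1 applies with $a/\mu=\Gamma\rho_{d-1}$ and $\chi=\mathbb E[\rho_d^2\mid u_d]$. It gives
$$\mathbb E[hX\mid\Gamma]=Z\,\mathbb E[\rho_{d-1}h],\qquad \mathbb E[X^2\mid\Gamma]\le24Z^2V(1+\Gamma^{-2}).$$
The stated error bound follows. Given $\Gamma$, the expected cost per path is at most $2+24V(1+\Gamma^2)$.

Let $D$ be the cost of the ideal stage plus the three pilot cost bounds, so that $\mathbb ED\le CnV$. The actual outputs equal $A_1,A_g$ if all pilots are good and $D\le n^2$. By Markov's inequality, this fails with probability at most $CV/n$. The actual cost is at most $D$ when all pilots are good, and at most $n^2$ always. Its mean is at most $\mathbb ED+12nV\le CnV$. ∎

For $d=1$, apply Lemma 3 at the root, where $V\le2K$. Take $n=\lceil CK/\varepsilon^2\rceil$ with $C$ large. With probability at least $0.8$, the two outputs divided by $Z$ are within $\varepsilon/4$ of $1$ and $I$. Their ratio is then within $\varepsilon$ of $I$. The expected cost is $O(K^2/\varepsilon^2)$. Stopping at ten times this bound adds at most $0.1$ to the failure probability, which proves the case $d=1$.

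### B.2 The intermediate queries

Let $d\ge2$. For $x>0$ put $\ell(x)=\min(1,|\log x|)$. Then
$$\ell(xy)\le\ell(x)+\ell(y),\qquad \ell(1/x)=\ell(x),\qquad \ell(x)\le2|x-1|,$$
and $|x-1|\le2\ell(x)$ whenever $\ell(x)<1$.

We construct estimators $\hat Z_j$ of the normalisers, replacing any nonpositive estimate by one. The bound $\ell\le\min(1,2|x-1|)$ remains valid with $x$ the ratio before replacement. Define
$$e_j=\mathbb E\big[\ell(\hat Z_j(u_j)/Z_j(u_j))^2\big],$$
where $u_j$ is drawn from the prior.

Let $\hat Z_{d-1}$ be the first output of Lemma 3 with parameter $n_{d-1}$. Let $\hat Z_d$ be the average of $n_d:=n_{d-1}$ draws of $w_d$. Since $V$ has prior mean at most $2K$, there is an absolute integer $C_1\ge12$ such that

$$
e_j\le C_1K/n_j \tag{10}
$$

for $j=d-1,d$. These two estimators have expected cost at most $CKn_{d-1}$. Now set $\Lambda=81C_1$ and

$$
n_0=\lceil1600K/\varepsilon^2\rceil,\qquad n_1=\lceil90C_1Kn_0\rceil,\qquad n_{j+1}=\Lambda n_j^2\quad(1\le j\le d-2).
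$$

For $j\le d-2$, the procedure at $u_j$ draws $n_j$ independent paths. On each path it computes fresh estimates $\hat Z_i(u_i)$ for all $i>j$, and forms

$$
\frac{w_j\cdots w_d}{\hat Z_{j+1}\cdots\hat Z_d}=Z_j\rho_j\Delta,\qquad \Delta=\prod_{i>j}\frac{Z_i}{\hat Z_i}. \tag{11}
$$

The estimate $\hat Z_j$ is the average of these $n_j$ terms. When $u_j$ has the prior law, so does each path, and the averaged error and cost bounds apply to its nodes.

We prove (10) for all $j\ge1$ by downward induction. Suppose it holds for all $i>j$. The $n_i$ grow by a factor of at least four until the last is repeated. Minkowski's inequality therefore gives

$$
\delta_j^2:=\mathbb E[\ell(\Delta)^2]\le\Big(\sum_{i>j}\sqrt{e_i}\Big)^2\le\frac{9C_1K}{n_{j+1}}. \tag{12}
$$

Outside an event of probability at most $n_j\delta_j^2$, all $n_j$ paths have $\ell(\Delta)<1$. In that case the average of $\rho_j\Delta$ differs from one by at most $\alpha+\beta$, where
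$$\alpha=|\operatorname{avg}\rho_j-1|,\qquad \beta=2\operatorname{avg}\big(\rho_j\ell(\Delta)\big).$$
Conditional independence gives $\mathbb E\alpha^2\le K/n_j$, and the Cauchy–Schwarz inequality gives $\mathbb E\beta\le2\sqrt K\delta_j$. Also
$$\min\{1,4(\alpha+\beta)^2\}\le8\alpha^2+\min(1,8\beta^2)\le8\alpha^2+3\beta .$$
Consequently,
$$e_j\le8K/n_j+6\sqrt K\delta_j+n_j\delta_j^2 .$$
For $j\ge1$, (12) gives $\delta_j\le\sqrt K/(3n_j)$. Hence $e_j\le11K/n_j$, which completes the induction.

### B.3 The outer query and the total cost

At the root, let $\hat I$ be the average of $g$ weighted by the terms (11), or zero if they all vanish. Write $B_h=\operatorname{avg}(\rho_0\Delta h)$. Since $B_g=\hat IB_1$ and $0\le\hat I\le1$,
$$|\hat I-I|\le|B_g-I|+|B_1-1| .$$

By (12), $\delta_0^2\le1/(10n_0)$. All paths therefore have $\ell(\Delta)<1$ except with probability at most $0.1$. When they do, the argument of B.2 bounds the right-hand side by a random variable with mean at most
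$$2\sqrt{K/n_0}+4\sqrt K\delta_0\le4\sqrt{K/n_0}\le\varepsilon/10 .$$
Thus $\mathbb P(|\hat I-I|>\varepsilon)\le0.2$.

Let $b_j$ be the expected cost of one term (11), with $u_j$ drawn from the prior. Then $b_{d-2}\le CKn_{d-1}$, and
$$b_{j-1}=1+b_j+n_jb_j\le\Lambda n_jb_j\qquad(1\le j\le d-2).$$
We have $\Lambda n_j=(\Lambda n_1)^{2^{j-1}}$ for $1\le j\le d-1$, and $Kn_0\le n_1\le CK^2/\varepsilon^2$. The total expected cost is therefore

$$
n_0b_0\le CKn_0\prod_{j=1}^{d-1}\Lambda n_j\le C(\Lambda n_1)^{2^{d-1}}\le(CK/\varepsilon)^{2^d}.
$$

Stopping at ten times this bound gives a deterministic budget and failure probability at most $0.3$. ∎

## C Proof of the Lower Bounds (Theorem 1 and Proposition 1)

We use the model of Section 6.

**Separation.** For $j\ge1$, call $x_j$ *high* if $x_j\ge1/2$, and *low* if $x_j\le2/\lambda_j$. Then $x_d$ is high in version 0 and low in version 1. By (6) and $\lambda_{j+1}=2\lambda_j$, a high $x_{j+1}$ makes $x_j$ low, and a low $x_{j+1}$ makes $x_j$ high. One version thus has $x_1\ge1/2$ and the other has $x_1\le1/4$. Their targets differ by at least
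$$\frac{\lambda_0/4}{(1+\lambda_0/4)(1+\lambda_0/2)}>\frac{\lambda_0}8 .$$

**Indistinguishability.** Run any algorithm on the two versions with common randomness. The runs agree until version 1 produces $L_{d+1}$. Within $T$ draws this has probability at most $T\theta_d$. If $\lambda_0=16\varepsilon$, the two sets of acceptable answers are disjoint. Success probability $2/3$ on both versions then requires

$$
T\ge\frac1{3\theta_d}. \tag{13}
$$

**Moments.** Let $h_j=\theta_0\cdots\theta_{j-1}$ be the prior probability of $s_j$. For $j\ge1$, we have $\rho_j=1$ on paths that avoid $s_j$. Given $s_j$, every path with positive posterior mass has prior probability at least $\theta_j/2$, so $\rho_j\le2/\theta_j$. At the root, $L_0$ has prior probability at least $1/2$, and $L_1$ has posterior mass at most $\lambda_0$. In both versions, for every $p>1$,

$$
\mathbb E\rho_0^p\le2^{p-1}+\lambda_0^p(2/\theta_0)^{p-1},\qquad
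\mathbb E\rho_j^p\le1+h_j(2/\theta_j)^{p-1}\quad(j\ge1). \tag{14}
$$

**Lower bound in Theorem 1.** For a parameter $\kappa>0$, take

$$
\theta_0=\lambda_0^2/\kappa,\qquad \theta_j=(\lambda_0/\kappa)^{2^j}\quad(1\le j\le d). \tag{15}
$$

Induction gives $h_j=\kappa\theta_j$ for $1\le j\le d$. By (14), all second moments are at most $2+2\kappa$. Choose $\kappa=K/4\ge2$ and $\lambda_0=16\varepsilon$. Then all $\theta_j\le1/2$, and both versions lie in $\mathcal P_d(K)$. By (13),
$$T\ge\frac13\Big(\frac K{64\varepsilon}\Big)^{2^d}\ge\Big(\frac K{128\varepsilon}\Big)^{2^d}.\qquad∎$$

**Proposition 1(b).** Take $\lambda_0=16\varepsilon$, $\theta_0=\lambda_0^q/2$ and $\theta_j=h_j^{q-1}/2$ for $j\ge1$. Since $(p-1)(q-1)=1$, (14) bounds all $p$th moments by $4^p$. We have $h_1\le\lambda_0^q$ and $h_{j+1}\le h_j^q$, so $\theta_d\le\lambda_0^{(q-1)q^d}$. Now apply (13). ∎

**Proposition 1(a).** Choose increasing integers $T_k$, $k\ge1$, such that $\eta_{T_k}\le2^{-k}/64$ and $(4T_k)^{-2/2^d}\le1/2$. Build a copy of the model for each $k$, using (15) with
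$$\kappa^{(k)}=2^{-k},\qquad \lambda_0^{(k)}=2^{-k}(4T_k)^{-1/2^d}.$$
Then all $\theta_j^{(k)}\le1/2$ and $\theta_d^{(k)}=1/(4T_k)$.

Join these copies at the root. With probability $\theta_0^{(k)}$, the first draw is $y_1=k$ and leads to node $s_1$ of copy $k$. With the remaining probability $p_0\ge1/2$, it leads to the common path $L_0$. Give path $L_1$ of copy $k$ the outer weight $\lambda_0^{(k)}p_0/\theta_0^{(k)}$, and keep all other weights and $g$ as in (5). Let a bit $\omega_k$ specify the version of copy $k$.

The calculation behind (14) bounds every second moment by $2+2\sum_k\kappa^{(k)}=4$. Moreover,
$$I=\frac S{1+S},\qquad S=\sum_k\lambda_0^{(k)}x_1^{(k)}\le1 .$$
Flipping $\omega_k$ changes $I$ by at least $\lambda_0^{(k)}/16$. It changes the law of $\hat I_{T_k}$ by at most $1/4$ in total variation. With independent fair bits $\omega_k$, it follows that
$$\mathbb E_\omega\,\mathbb P\big(|\hat I_{T_k}-I|\ge\lambda_0^{(k)}/32\big)\ge3/8\qquad\text{for every }k.$$
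By the reverse Fatou lemma, some fixed $\omega$ makes the upper limit of these probabilities at least $3/8$. Finally, $\lambda_0^{(k)}/32\ge\eta_{T_k}T_k^{-1/2^d}$. ∎

## D Proof of the Allocation Condition (Theorem 2)

**Sufficiency.** For a tree node $v$ at depth $j$, let $\bar\rho_j(v)$ be the average of the true weight $\rho_j$ over the leaves below $v$. Given $v$, this is an average of $N_j$ independent terms of mean one, one for each child.

Split $\rho_j$ according to whether it exceeds a threshold $t$. Apply Hoeffding's inequality to the bounded part, and Chebyshev's and Jensen's inequalities to the rest. For every $\eta>0$,
$$\mathbb P(|\bar\rho_j(v)-1|>\eta)\le2e^{-N_j\eta^2/(2t^2)}+\frac{4\,\mathbb E[\rho_j^2;\rho_j>t]}{N_j\eta^2}.$$
Since $t$ is arbitrary, the left-hand side is $o(1/N_j)$. By (4), there are $O(N_j)$ nodes at depth $j$. Hence, for every fixed $\eta>0$, with probability tending to one we have $|\log\bar\rho_j(v)|\le\eta$ at all nodes of depth at most $d$.

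Work on that event, and write hats for the NMC quantities. Suppose $\hat\rho_{j+1}$ is within a factor $e^s$ of $\rho_{j+1}$ at every leaf. Then $\hat Z_j$ is within a factor $e^{s+\eta}$ of $Z_j$, and so $\hat\rho_j$ is within a factor $e^{2s+\eta}$ of $\rho_j$. By induction, $\hat\rho_0$ is within a factor $\exp(2^{d+1}\eta)$ of $\rho_0$ at every leaf.

The leaf average of $\rho_0g$ has mean $I$ and variance at most $K/N_0$. Since $\eta$ is arbitrary, NMC converges in probability to $I$.

**Necessity.** Suppose (4) fails at $j$. Choose a subsequence of the schedule whose $k$th allocation has $N_0\cdots N_{j-1}=P_k$ and $N_j=M_k$, with $M_k/P_k\le4^{-k}$ for $k\ge1$.

Let all coordinates other than $y_j$ and $y_{j+1}$ be constant. Let $y_j=k$ with probability $1/P_k$ for $k\ge1$. Let $y_j=0$ with the remaining probability, which is at least $2/3$. Given $y_j=k\ge1$, let $y_{j+1}=1$ with probability $1/(2M_k)$. In all other cases $y_{j+1}=0$.

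Put $A_0=1$ and $A_k=2P_kA_{k-1}$. As functions of $(y_j,y_{j+1})$, define
$$w_j(k,0)=1,\quad w_j(k,1)=2M_kA_k^{\,j},\qquad w_i(k,0)=A_k,\quad w_i(k,1)=0\quad(i<j).$$
Set $w_i=1$ for $i>j$, and $g=\mathbf 1\{y_j\ge1\}$.

Since $Z_j\ge A_k^{\,j}$ when $y_j=k$, the product $w_i\cdots w_{j-1}\rho_j$ is at most one for every $i<j$. It equals one when $y_j=0$. Thus $\rho_i\le3/2$ for $i<j$, and $I\le1/3$. Also
$$\mathbb E\rho_j^2\le1+\sum_k2M_k/P_k\le5/3 .$$
The program therefore lies in $\mathcal P_d(2)$.

Consider the $k$th allocation. Each of the $P_k$ nodes at depth $j$ independently has probability at least $1/(2P_k)$ of carrying label $k$ and having only children labelled zero. Such a node exists with probability at least $1-e^{-1/2}$. Its empirical posterior gives mass one to
$$E=\{y_j\ge k,\ y_{j+1}=0\}.$$

Now move up through its ancestors. The empirical posterior at depth $i$ is obtained by summing the empirical posteriors of the children, multiplying by $w_i$ and normalising. If one child gives $E$ mass at least $1/2$, then $E$ has unnormalised mass at least $A_k/2$. Its complement has unnormalised mass at most $N_iA_{k-1}\le A_k/2$. So the parent also gives $E$ mass at least $1/2$.

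At every allocation in the subsequence, the NMC estimate is therefore at least $1/2$ with probability at least $1-e^{-1/2}$. Since $I\le1/3$, NMC is inconsistent. ∎

## E Proof of the Bias Dichotomy (Theorem 3)

**Depth one.** Draw a path and let $X=R(w_0w_1)$, applying (3) to fresh draws of $w_1$ at the path's node $u_1$. By Lemma 1,
$$\mathbb EX=Z_0,\qquad \mathbb E[gX]=Z_0I,\qquad \mathbb EX^2\le24\big(Z_0^2\,\mathbb E\rho_0^2+\mathbb E\rho_1^2\big)<\infty,$$
and $X$ has finite expected cost. It remains to divide by $Z_0$. We cannot apply Lemma 1 to $X$ directly, because $X$ may be negative.

Take independent copies $X_1,X_2,\dots$ and define
$$\nu=\min\{n:X_1+\dots+X_n>0\},\qquad H=X_1+\dots+X_\nu .$$
We use a standard fact about first passage times [21, Chapter 3]: if the increments have positive mean and a square-integrable negative part, then $\mathbb E\nu^2<\infty$. Wald's identity gives $\mathbb EH=Z_0\,\mathbb E\nu$. Since $0<H\le X_\nu$, it also gives
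$$\mathbb EH^2\le\mathbb E\sum_{i\le\nu}X_i^2=\mathbb E\nu\;\mathbb EX^2<\infty .$$

Lemma 1, applied to copies of $H$ with $a=1$, now gives an unbiased estimator $R'$ of $1/\mathbb EH$ with finite variance. Return the product of independent copies of $gX$, $\nu$ and $R'$. Its mean is
$$Z_0I\cdot\mathbb E\nu\cdot\frac1{Z_0\,\mathbb E\nu}=I,$$
and its second moment is finite by independence. Each decision to generate another copy of $X$ or $H$ is made before that copy is seen. Wald's identity therefore shows that the expected total cost is finite.

**Depth at least two.** Suppose a general-purpose unbiased estimator exists. Let $\hat I_T$ be the average of $\lfloor T^{3/4}\rfloor$ independent copies, returning zero if they need more than $T$ draws. On each finite-variance program, the probability of exceeding the budget tends to zero by Markov's inequality. Chebyshev's inequality then gives
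$$\mathbb P\big(|\hat I_T-I|\ge T^{-5/16}\big)\to0 .$$
Since $2^{-d}\le1/4$, this contradicts Proposition 1(a) with $\eta_T=T^{-1/16}$. ∎
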